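# Secretive Coded Caching for Shared Cache Systems with Keys Issued Before the Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known secretive coded caching schemes for shared caches issue the users' keys after the server learns which of the $\Lambda$ helper caches each user has joined. This paper asks what it costs to issue the keys beforehand. We consider $K\ge2\Lambda$ users, with $K$ a multiple of $\Lambda$, and keys of size $M_U$ files. The main results assume at least $K$ files and, as in the known schemes, keys generated independently of the library and the helper contents. For sufficiently large helper caches, the least possible factor by which the rate increases, in the worst case over association profiles, lies between $\phi-1$ and $\phi+M_U\Lambda/K$, where
$$\phi=\sup_{r\in\{1,2,\dots\}}\frac{r+1-M_U}{r}\,\Lambda^{1/r}.$$
The key size at which this loss vanishes as $K\to\infty$ is $\ln\Lambda+O(1)$. For arbitrary helper size, we determine the loss relative to the Meel–Rajan rate up to constants depending only on $M_U$. Finally, if helpers may store key-dependent data, unit keys suffice for every placement delivery array, provided the keys are cached as $K$ additional files.

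## I. Introduction

Coded caching [1] uses memories filled during off-peak hours to make one broadcast useful to many users. Its secretive version [2] also requires that no user learn anything about the files it did not request. In a shared cache network [3], $K$ users are served by $\Lambda$ helper caches, and each user reads one of them. Meel and Rajan [4] combined these two settings. Users of the same helper see the same cache and the same broadcast, so each of them needs a key of its own.

Peter, Namboodiri and Rajan [5] obtained a scheme for this setting from every placement delivery array (PDA) [6]. They proved that a key must be at least as large as a file, and they derived a cut-set bound. For unit keys, large helper caches and at least $2K$ files, their results show that the optimal rate equals the largest number of users at one helper.

In [4] and [5], each multicast message is encrypted with a key given to exactly its recipients. The recipients depend on the user-to-cache association, so the keys are sent privately *after* the users have joined their helpers. This is a strong requirement. Once a mobile user has arrived, it must receive a private message as long as the file it wants, and this traffic is not counted in the rate. It is therefore natural to ask:

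*If the keys must be issued before the association is known, how much of the coding gain survives, and how large must the keys be to recover all of it?*

To our knowledge this question has not been studied. The only scheme in [4], [5] whose keys do not depend on the association is encrypted unicast, and the bound in [5] does not depend on when the keys are issued. For large helper caches, these results leave the loss anywhere between a factor of $1$ and a factor of $\Lambda$.

Keys are placed under other kinds of uncertainty in decentralized secretive caching [2], [7] and in secretive hotplug caching [8]. There, as in the recent exact results [9], [10], no two users read the same helper. Private and shared caches are filled before the association in [11], but without secrecy. Sun [12] studies key size against broadcast length when a single message goes to a group of users that is not known in advance.

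### A. Contributions

Call a scheme *separated* if its keys are jointly independent of the library and the helper contents. The keys in [4], [5] have this property, which allows key issuing and content placement to be done separately. The first three results concern separated schemes with $N\ge K$ files.

- For large helper caches, we determine the worst-case loss factor up to an additive $1+M_U\Lambda/K$. For infinitely many parameters we determine its limit as $K\to\infty$ exactly (Theorems 1 and 2, Corollary 1). The converse allows nonlinear codes.
- For every helper size and fixed $M_U$, the loss factor is of order $1+\frac{t+1}{\Lambda}\Lambda^{1/\lfloor M_U\rfloor}$, where $t+1$ is the coding gain of [4] (Theorem 3). In particular, unit keys forfeit the whole gain.
- For large helper caches and $K\to\infty$, the key size needed to lose nothing lies between $\ln\Lambda-3$ and $\ln\Lambda+1$ (Theorem 4).
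- Without separation, every rate in [5] is achievable with early unit keys if the helpers are sized for $N+K$ files. A helper memory growing linearly in $K$ is then necessary (Theorem 5).

Section II collects the tools, Section III gives the model and Section IV states the results. The schemes are in Sections V and VI, and the lower bounds are in Section VII.

*Notations:* $[n]=\{1,\dots,n\}$, and $A_G=(A_k)_{k\in G}$ for a set $G$. All sizes and entropies are measured in files.

## II. Preliminaries

### A. Placement Delivery Arrays

A $(\Lambda,F,Z,S)$ PDA [6] is an $F\times\Lambda$ array over $\{\star\}\cup[S]$ with $Z$ stars in each column, in which every integer occurs. If two distinct cells $(j,\lambda)$ and $(j',\lambda')$ hold the same integer, then $(j,\lambda')$ and $(j',\lambda)$ must hold stars.

### B. Secret Sharing Schemes

Let $Z<F$. Split a file into $F-Z$ equal subfiles and append $Z$ independent uniform strings of the same length. Over a large enough field, there is an invertible linear map from these to $F$ shares, any $Z$ of which are independent of the file. A Cauchy matrix gives one [4]. We call this a $(Z,F)$ sharing, and we use independent randomness for different files.

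### C. Han's Inequality

For random variables $A_1,\dots,A_n,Y$, the average of $H(A_G\mid Y)/\ell$ over all $\ell$-subsets $G\subseteq[n]$ is non-increasing in $\ell$ [13].

## III. Problem Setup

A server holds $N\ge2$ independent uniform files $\mathbf W=(W_1,\dots,W_N)$, each consisting of $B$ symbols from a sufficiently large finite field. There are $\Lambda\ge2$ helpers and $K$ users. Throughout, $K$ is a multiple of $\Lambda$, $K\ge2\Lambda$ and $M_U\ge1$.

An *early-key scheme* has the four phases of [4], [5], with the middle two exchanged.

(a) *Helper cache placement.* Helper $\lambda$ receives $Z_\lambda$, of size at most $M$. Write $\mathbf Z=(Z_1,\dots,Z_\Lambda)$.

(b) *User cache placement.* User $k$ receives a key $A_k$ of size at most $M_U$. Write $\mathbf A=A_{[K]}$. We require $I(\mathbf W;Z_\lambda,A_k)=0$ for all $\lambda$ and $k$.

(c) *User-to-cache association.* Each user $k$ joins an arbitrary helper $\lambda_k$. The users of helper $\lambda$ form the set $\mathcal U_\lambda$. The profile $\mathcal L=(\mathcal L_1,\dots,\mathcal L_\Lambda)$ lists the loads $|\mathcal U_\lambda|$ in non-increasing order.

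(d) *Delivery.* User $k$ requests file $d_k$. The association and the demands are public. The server broadcasts $X$ such that, for every $k$,
$$H(W_{d_k}\mid X,Z_{\lambda_k},A_k)=0,\qquad I(W_{[N]\setminus\{d_k\}};X,Z_{\lambda_k},A_k)=0.\tag{1}$$

One placement must serve all associations and demands. The rate $R(\mathcal L)$ is the largest size of $X$ over all demands and all associations with profile $\mathcal L$. The scheme is *separated* if
$$I(\mathbf A;\mathbf W,\mathbf Z)=0.\tag{2}$$
The keys of different users may be correlated in any way.

As usual, cache sizes and rates may exceed their nominal values by amounts that vanish as $B\to\infty$, while (1) holds exactly. This allows pieces of any real size, rounded up. The vanishing terms do not affect the converses, and we omit them.

Put
$$t=\Big\lfloor\frac{\Lambda M}{M+N}\Big\rfloor,\qquad \mu=\frac{t+1}{\Lambda}.$$
With unit keys issued after the association, [4] achieves
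$$R_t(\mathcal L)=\sum_{\lambda=1}^{\Lambda}\mathcal L_\lambda\binom{\Lambda-\lambda}{t}\Big/\binom{\Lambda-1}{t}.\tag{3}$$
For $M\ge N(\Lambda-1)$ we have $\mu=1$ and $R_t(\mathcal L)=\mathcal L_1$.

**Definition 1.** The *penalty* of an early-key scheme is $\rho=\max_{\mathcal L}R(\mathcal L)/R_t(\mathcal L)$. Its infimum over all separated schemes is denoted by $\rho^*$.

**Lemma 1.** With $\nu=\lceil1/\mu\rceil$, we have $\frac12\sum_{\lambda\le\nu}\mathcal L_\lambda\le R_t(\mathcal L)\le\mathcal L_1/\mu$.

*Proof.* The coefficients in (3) sum to $\binom{\Lambda}{t+1}/\binom{\Lambda-1}{t}=1/\mu$, which gives the upper bound. The coefficient of $\mathcal L_\lambda$ is the probability that a random $t$-subset of a $(\Lambda-1)$-set avoids $\lambda-1$ given elements. Since $t/(\Lambda-1)\le\mu$, it is at least $1-(\lambda-1)\mu$. For $\lambda\le\nu$ these numbers decrease and have mean at least $1/2$. Chebyshev's sum inequality gives the lower bound. ∎

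## IV. Main Results

The difficulty comes from two opposing requirements. A short broadcast needs users at different helpers to have strongly correlated keys. Those same users might instead meet at one helper, where they need independent key material. We show that the keys of a separated scheme must therefore contain material for several scales of load. The resulting trade-off is described by
$$\phi=\sup_{r\in\{1,2,\dots\}}\frac{r+1-M_U}{r}\,\Lambda^{1/r}.\tag{4}$$

Letting $r\to\infty$ shows that $\phi\ge1$. The inequality $(1-x)e^x\le1$ shows that $\phi=1$ when $M_U\ge1+\ln\Lambda$. For fixed $M_U$ and all large $\Lambda$, the supremum is attained at $r=\lfloor M_U\rfloor$.

**Theorem 1.** If $M\ge(N+M_U)(\Lambda-1)$, there is a separated scheme with
$$R(\mathcal L)\le\phi\,\mathcal L_1+M_U\quad\text{for every profile }\mathcal L.$$

The scheme is given in Section V.

**Theorem 2.** Let $N\ge K$. For every $M$ and every integer $r\ge1$,
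$$\rho^*\ge\max\Big\{1,\ \mu\,\frac{r+1-M_U}{r}\,\big\lfloor\Lambda^{1/r}\big\rfloor\Big\}.$$

The proof is in Section VII-A.

**Corollary 1.** If $N\ge K$ and $M\ge(N+M_U)(\Lambda-1)$, then
$$\phi-1\le\rho^*\le\phi+M_U\Lambda/K.$$
If (4) is attained at an $r$ for which $\Lambda^{1/r}$ is an integer, the lower bound improves to $\phi$.

*Proof.* Here $\mu=1$ and $R_t(\mathcal L)=\mathcal L_1\ge K/\Lambda$, so Theorem 1 gives the upper bound. Since $(r+1-M_U)/r\le1$, the floor in Theorem 2 costs at most $1$. ∎

The next theorem covers all helper sizes.

**Theorem 3.** Let $N\ge K$ and $r=\lfloor M_U\rfloor$. For every $M$,
$$\rho^*\le10+2r\mu\Lambda^{1/r}.$$
Hence, by Theorem 2, $\rho^*=\Theta(1+\mu\Lambda^{1/r})$, with constants depending only on $M_U$.

The scheme is given in Section VI-A. For instance, unit keys have penalty at least $t+1$, whereas keys of size two have penalty at most $14$ whenever $t+1\le\sqrt\Lambda$.

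An additive error of $1$ is too coarse to locate the point where the loss disappears. For fixed $\Lambda$, call $M_U$ *lossless* if, for every $\epsilon>0$, there are separated schemes with arbitrarily large $K$, some $N\ge K$ and some $M$, such that $R(\mathcal L)\le(1+\epsilon)\mathcal L_1$ for all $\mathcal L$.

**Theorem 4.** Every $M_U\ge\ln\Lambda+1$ is lossless, and no $M_U<\ln\Lambda-3$ is lossless.

The first claim follows from Theorem 1. The second is proved in Section VII-B.

The last result drops (2). It shows that separation is essential to the lower bounds above, and that without it the cost moves to the helpers.

**Theorem 5.** Let $M_U=1$ and $N\ge2$, and do not require (2).

(a) For every $(\Lambda,F,Z,S)$ PDA and every $M\ge(N+K)Z/(F-Z)$, there is an early-key scheme with $F$ shares per file whose rate on each association is that of [5, Theorem 1], namely
$$\frac1{F-Z}\sum_{s\in[S]}\max\{|\mathcal U_\lambda|: s\text{ occurs in column }\lambda\}.$$

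(b) On the uniform profile, every early-key scheme has rate at least $\frac j\Lambda(K-jM-2)$ for each $j\in[\Lambda]$.

The proofs are in Sections VI-B and VII-C. By (b) with $j=\Lambda$, a rate of at most $K/2$ requires $M\ge(K-4)/(2\Lambda)$, however small the library is.

## V. An Early-Key Scheme for Large Helper Caches

The keys are values of random polynomials, as in [14], [15]. The main task is to choose a mixture of degrees that is good for every load.

**Lemma 2.** There are weights $w_1,\dots,w_K\ge0$ with sum $M_U$ such that $h(j)=\sum_nw_n\min(n,j)$ satisfies $h(j)\ge j$ for all $j\in[K]$, and
$$\frac JLh(L)-h(J)\ge J-\phi L\qquad\text{for all integers }K/\Lambda\le L<J\le K.\tag{5}$$

*Proof.* Let $L_0=K/\Lambda$. For $0<x\le K$ define
$$g_0(x)=M_U,\qquad g_r(x)=M_U-r+r\phi\,(L_0/x)^{1/r}\quad(r\ge1),\qquad g=\inf_{r\ge0}g_r.$$
By (4), $g_r(x)\ge g_r(K)\ge1$. Put $h(x)=xg(x)$ and $h(0)=0$. Then $h(x)\ge x$. Since $\phi\ge1$, we have $h(x)=M_Ux$ for $x\le L_0$.

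Each function $xg_r(x)$ is concave, so $h$ is concave. Wherever $g_r(x)<g_0(x)$ we have $\phi(L_0/x)^{1/r}<1$, and hence
$$(xg_r(x))'=g_r(x)-\phi(L_0/x)^{1/r}>0.$$
Thus each $x\min(g_0,g_r)$ is non-decreasing, and so is their infimum $h$.

Let $\Delta_n=h(n)-h(n-1)$ for $n\in[K]$, let $\Delta_{K+1}=0$, and set $w_n=\Delta_n-\Delta_{n+1}$. These weights are non-negative. They sum to $h(1)=M_U$, and $\sum_nw_n\min(n,j)=h(j)$.

For $r\ge1$, the AM–GM inequality gives
$$(r+1)(L_0/J)^{1/(r+1)}\le r(L_0/L)^{1/r}+L/J.$$
Therefore $g_{r+1}(J)\le g_r(L)-1+\phi L/J$. This also holds for $r=0$, because $L_0\le L$. Taking the infimum over $r$ gives $g(J)\le g(L)-1+\phi L/J$, which is (5). ∎

When $M_U=1+\ln\Lambda$, this gives $w_n\approx1/n$ for $L_0<n<K$, the weights familiar from harmonic broadcasting [16].

### A. Helper Cache Placement Phase

Write each file as $W_i=\sum_{\lambda\in[\Lambda]}S_{i,\lambda}$, where the shares are uniform subject to this equation. For each $b\in[M_UB]$ and $\lambda\in[\Lambda]$, draw an independent uniform symbol $\xi_{b,\lambda}$. Store $S_{i,\lambda}$ and $\xi_{b,\lambda}$ at every helper except $\lambda$. The memory used is $(N+M_U)(\Lambda-1)$.

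### B. User Cache Placement Phase

Fix distinct field elements $\alpha_1,\dots,\alpha_K$. A *block of order $n$* is a uniform random polynomial $p$ of degree at most $n$, of which user $k$ stores $p(\alpha_k)$. Generate $w_nB$ independent blocks of each order $n$, and index all the blocks by $b\in[M_UB]$. Each key has size $M_U$, and (2) holds.

### C. Delivery Phase

Let $L=\mathcal L_1$. Take blocks in increasing order, $v_nB\le w_nB$ of them of order $n$, until
$$\sum_nv_n\min(n,L)=L.\tag{6}$$
This is possible because $h(L)\ge L$.

For each chosen block $b$, of order $n$ and with polynomial $p$, serve a set $D_\lambda\subseteq\mathcal U_\lambda$ of $\min(n,|\mathcal U_\lambda|)$ users at each helper $\lambda$. The users of a helper are served in rotation. Each served user $k$ is assigned the next symbol of its missing share $S_{d_k,\lambda}$, or zero if that share is exhausted.

Let $y_\lambda$ be the polynomial of degree less than $|D_\lambda|$ that takes these values at the points $\alpha_k$, $k\in D_\lambda$. Put
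$$u_\lambda(x)=y_\lambda(x)+\xi_{b,\lambda}\prod_{k\in D_\lambda}(x-\alpha_k).$$
The server broadcasts the $n+1$ coefficients of $p+\sum_\lambda u_\lambda$.

### D. Decoding

A user $k\in\mathcal U_\lambda$ can compute every $u_{\lambda'}$ with $\lambda'\ne\lambda$ from $Z_\lambda$. It also knows $p(\alpha_k)$, so it obtains $u_\lambda(\alpha_k)$. If $k\in D_\lambda$, this is its assigned symbol.

At a helper with $\ell\le L$ users, each user is served a total of $\sum_nv_n\min(n,\ell)/\ell$ files, which is at least $1$ by (6). It therefore recovers $S_{d_k,\lambda}$, and then $W_{d_k}$.

### E. Proof of Secrecy

Each broadcast polynomial is masked by its own $p$. Hence $X$ is independent of all the shares and all the symbols $\xi$.

Fix $k\in\mathcal U_\lambda$. Given $X$ and $Z_\lambda$, knowing $p(\alpha_k)$ for a used block is equivalent to knowing $u_\lambda(\alpha_k)$. If $k\in D_\lambda$, this value is a function of $S_{d_k,\lambda}$. Otherwise it is masked by a nonzero multiple of $\xi_{b,\lambda}$, which is not in $Z_\lambda$ and is used in no other block. Unused blocks are independent of everything else.

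Apart from independent noise, the user thus sees only the shares of $W_{d_k}$ and $\Lambda-1$ shares of each other file. This proves (1).

### F. Calculation of Rate

The rate is $\sum_nv_n(n+1)\le\sum_nnv_n+M_U$. Let $J$ be the largest order used. If $J\le L$, then $\sum_nnv_n=L$ by (6).

If $J>L$, then $v_n=w_n$ for $n<J$, and (6) gives
$$J-\sum_nnv_n=\sum_{n<J}w_n\Big(\frac JL\min(n,L)-n\Big)=\frac JLh(L)-h(J).$$
By (5), $\sum_nnv_n\le\phi L$. This proves Theorem 1. ∎

### G. Example: $\Lambda=16$

Under the assumptions of Corollary 1, the optimal penalty has the following exact limits as $K\to\infty$.

| $M_U$ | $1$ | $3/2$ | $2$ | $\ge3.78$ |
|---|---|---|---|---|
| $\lim\rho^*$ | $16$ | $8$ | $2$ | $1$ |

For $M_U=2$, Lemma 2 gives $h(x)=\min\{2x,\ x+K/8,\ \sqrt{Kx}\}$. Half of each key consists of blocks of order $K/8$, and the rest is spread over higher orders.

Let $R'$ be the rate when the users spread evenly over all sixteen helpers, and $R''$ the rate when they spread evenly over four. The scheme gives $R'\le K/8+2$ and $R''\le K/2+2$. Inequality (10) below, used twice with $\beta=4$, shows that every separated scheme with $M_U=2$ has $4R'+R''\ge K$.

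## VI. Early-Key Schemes for Arbitrary Helper Caches

### A. A Separated Scheme

We prove Theorem 3. Keys held by random sets of users, backed by a private key, appear in the decentralized scheme of [2]. Here we use such keys at several scales. We also use one key in several transmissions, protected by pads stored at the helpers.

If $t=0$, then $R_t=K$ and encrypted unicast has penalty $1$. Assume $t\ge1$, and put
$$m=1+\lceil2N/M\rceil,\qquad\beta=\Lambda^{1/r},\qquad n_j=\beta^jK/\Lambda\quad(j\in[r]).$$
Since $m\le2(M+N)/M$ and $\mu\le2t/\Lambda\le2M/(M+N)$, we have $m\mu\le4$. For $C\subseteq[\Lambda]$ let $\pi(C)=m^{-|C|}(1-1/m)^{\Lambda-|C|}$.

*Helper cache placement.* Encode every file with an $(m^{\Lambda-1},m^\Lambda)$ sharing, and index the shares by $x\in[m]^\Lambda$. Helper $\lambda$ stores the shares with $x_\lambda=1$. For each $C\subseteq[\Lambda]$, an independent uniform pad $Q_C$ of size $K\pi(C)$ is stored at the helpers in $C$. The memory used is
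$$\frac N{m-1}+\frac Km\le\frac{2N}{m-1}\le M.$$

*User cache placement.* Every user receives an independent private key of size $1$. For $j\in[r-1]$, let $T_j$ be a random set containing each user independently with probability $1/n_j$. For every $T\subseteq[K]$, the users in $T$ receive a common uniform key $\mathcal K_{j,T}$ of size $n_j\Pr(T_j=T)$, independent of everything else. Each level $j$ occupies one file at each user, so the key size is $r\le M_U$. Probabilities are used here only to specify lengths.

*Delivery.* Let $D=\sum_{\lambda\le\nu}\mathcal L_\lambda$ and $L=D/\nu$, so that $K/\Lambda\le L\le\mu D$. We will achieve
$$R(\mathcal L)\le D+(m+r\beta)L.\tag{7}$$
If $(m+r\beta)L>K$, encrypted unicast does this, so assume $(m+r\beta)L\le K$.

Users whose helper has load above $L$ receive their files under their private keys. There are at most $D$ of them. Call the other users *light*. For a light user $k$ and a set $C\ni\lambda_k$, let $P_{k,C}$ consist of the shares of $W_{d_k}$ stored at exactly the helpers in $C\setminus\{\lambda_k\}$. It has size $m\pi(C)$, and these pieces make up all the shares that $k$ lacks.

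Let $i\in[r]$ be least with $n_i\ge L$. Put $v_i=1$ and $v_{j+1}=v_jL/n_j$ for $i\le j<r$. Each level $j\in\{i,\dots,r-1\}$ will deliver a fraction $v_j-v_{j+1}$ of every $P_{k,C}$. The remaining fraction $v_r$ is sent under the private keys.

Fix such a level $j$, and set
$$\theta=\frac{1-L/n_j}{n_j},\qquad a_j=\lfloor mL\theta\rfloor+1.$$
Since $L\theta\le1/4$, we have $a_j\le m$. Extend the random choice of $T_j$ by two steps, performed independently at each helper.

1. Declare at most one of its users *selected*. Only a light user that is the sole member of $T_j$ at its helper may be selected, and each light user is selected with probability exactly $\theta$. This can be arranged because, by Bernoulli's inequality, a light user is the sole member with probability at least $\theta$.
2. Give the helper a color that is uniform on $[m]$, and uniform on $[a_j]$ conditional on any particular one of its users being selected. This can be arranged because $L\theta/a_j\le1/m$.

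To each outcome $\omega$ of this experiment, assign its own segment $\mathcal K_\omega$ of $\mathcal K_{j,T_j(\omega)}$, of size $v_jn_j\Pr(\omega)$. These segments fit because $v_j\le1$. For each $\omega$ and each color $c\in[a_j]$, let $C$ be the set of helpers of color $c$, and send
$$\mathcal K_\omega+\langle Q_C\rangle+\sum_{k\text{ selected},\ \lambda_k\in C}\langle P_{k,C}\rangle.\tag{8}$$
Here $\langle\cdot\rangle$ denotes a previously unused segment as long as $\mathcal K_\omega$.

*Decoding.* A user $k$ appearing in (8) holds $\mathcal K_\omega$. Its helper holds $Q_C$ and the other users' pieces, so $k$ obtains its segment.

For $C\ni\lambda_k$ and $c\in[a_j]$, the probability that $k$ is selected and the helpers of color $c$ are exactly $C$ equals $(\theta/a_j)\,m\pi(C)$. The amount of $P_{k,C}$ delivered at level $j$ is therefore
$$v_jn_j\theta\,m\pi(C)=(v_j-v_{j+1})\,m\pi(C),$$
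as required.

*Calculation of rate.* We have $v_in_i\le\beta L$ and $v_{j+1}n_{j+1}=\beta Lv_j\le\beta L$. Since $n_r=K$, the light users cost at most
$$\sum_{j=i}^{r-1}a_jv_jn_j+v_rK\le mL\sum_{j=i}^{r-1}(v_j-v_{j+1})+\sum_{j=i}^rv_jn_j\le(m+r\beta)L.$$
The amount of $Q_C$ used is $\pi(C)\sum_{j=i}^{r-1}a_jv_jn_j\le K\pi(C)$, so the pads suffice. This establishes (7). By Lemma 1,
$$R(\mathcal L)\le(5+r\mu\beta)D\le(10+2r\mu\beta)R_t(\mathcal L).$$

*Proof of secrecy.* Fix a user $k$ at helper $\lambda$. A transmission (8) with $\lambda\notin C$ is masked by a pad segment that $k$ does not hold and that occurs nowhere else. It is independent noise and may be discarded. The same holds for transmissions under other users' private keys.

Among the remaining transmissions (8), each $\mathcal K_\omega$ occurs at most once, because $\lambda$ has only one color in $\omega$. After the terms known from $Z_\lambda$ are subtracted, such a transmission is either $\mathcal K_\omega$ alone or $\mathcal K_\omega+\langle P_{k',C}\rangle$, where $k'$ is the user selected at $\lambda$. If $k'\ne k$, then $k\notin T_j(\omega)$, so the piece is masked by a key that $k$ does not hold.

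Thus $k$ learns only shares of $W_{d_k}$ beyond the shares in $Z_\lambda$, and (1) holds. This proves Theorem 3. ∎

### B. Caching the Keys as Files

We prove Theorem 5(a). Give the users independent uniform unit keys. Apply the same $(Z,F)$ sharing to every file and every key, obtaining share vectors $\sigma_n$ for $W_n$ and $\tau_k$ for $A_k$. Helper $\lambda$ stores the $j$th entry of all these vectors whenever cell $(j,\lambda)$ holds a star. The memory used is $(N+K)Z/(F-Z)$.

By linearity, $e_k=\sigma_{d_k}+\tau_k$ is a share vector of $W_{d_k}+A_k$. For each $s\in[S]$ and each $i$, the server sends the sum of the entries $e_{k,j}$ over the cells $(j,\lambda)$ that hold $s$, where $k$ is the $i$th user of helper $\lambda$. Absent users and empty sums are skipped. This is the delivery of [5] without its pads, and it has the stated rate. By the PDA property, user $k$ cancels all other terms and obtains $e_k$. It then decodes $W_{d_k}+A_k$ and subtracts $A_k$.

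The vectors $\tau_k$ are uniform and independent, so $(e_1,\dots,e_K)$ is independent of all the file shares. The view of user $k$ is a function of $(e_1,\dots,e_K)$, the file shares at its helper, and $W_{d_k}$. It is therefore independent of the other files. ∎

## VII. Lower Bounds and Order-Optimality

We start with a fact that does not need (2). Its counterpart for dedicated caches is [10, Lemma 4].

**Lemma 3.** If two users of helper $\lambda$ request different files, then $I(\mathbf W;X,Z_\lambda)=0$.

*Proof.* Let $k$ be one of them. By (1), $W_{[N]\setminus\{d_k\}}$ is independent of $(X,Z_\lambda,W_{d_k})$. Hence $I(\mathbf W;X,Z_\lambda)=I(W_{d_k};X,Z_\lambda)$. This is zero by the secrecy condition of the other user. ∎

### A. Proof of Theorem 2

Consider a separated scheme, let all demands be distinct, and put $Y=(X,\mathbf W,\mathbf Z)$. If $G\subseteq\mathcal U_\lambda$ and $|\mathcal U_\lambda|\ge2$, then
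$$|G|\le I(Y;A_G)\le I(Y;\mathbf A)\le R(\mathcal L).\tag{9}$$
Indeed, Lemma 3 and decodability give $|G|=I((W_{d_k})_{k\in G};A_G\mid X,Z_\lambda)\le I(Y;A_G)$. Also, (2) gives $I(Y;\mathbf A)=I(X;\mathbf A\mid\mathbf W,\mathbf Z)\le H(X)$.

Let $f(\ell)$ be the average of $H(A_G)/\ell$ over all $\ell$-subsets $G\subseteq[K]$. Because the keys are issued first, *$f$ does not depend on the association*. Placing all users at one helper in (9) gives $\rho\ge1$ and
$$1\le f(\ell)\le M_U.$$

Let $L\ge K/\Lambda$ be an integer. Any disjoint $L$-sets $G_1,\dots,G_\beta$ of users can be completed to an association in which each $G_i$ is the user set of one helper and $\mathcal L_1=L$. Fix one such completion for each tuple, with the same profile $\mathcal L$ for all tuples of a given length. With $G=\bigcup_iG_i$, (9) gives
$$R(\mathcal L)\ge I(Y;A_G)\ge H(A_G)-\sum_iH(A_{G_i}\mid Y)\ge H(A_G)-\sum_iH(A_{G_i})+\beta L.$$
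Averaging over the tuples yields
$$f(L)-f(\beta L)\ge1-\frac{R(\mathcal L)}{\beta L}.\tag{10}$$

By Lemma 1, $R(\mathcal L)\le\rho L/\mu$. Take $\beta=\lfloor\Lambda^{1/r}\rfloor$, and add (10) over $L=\beta^iK/\Lambda$ for $i=0,\dots,r-1$. The left side telescopes, so
$$M_U-1\ge r\Big(1-\frac{\rho}{\mu\beta}\Big).$$
Rearranging proves Theorem 2. ∎

### B. Proof of Theorem 4

Inequality (10) compares only scales whose ratio is an integer. For lossless schemes it gives $M_U\ge1+\frac12\lfloor\log_2\Lambda\rfloor$, which has the wrong leading constant.

To compare nearby scales, we show that the information about the keys in $Y$ is almost contained in the keys of a *fresh* random group, one for which the broadcast was not designed. The tool is an approximate form of the common information of Gács and Körner [17].

**Lemma 4.** Let $N\ge K$ and $0<\delta\le1$. Suppose a separated scheme has $R(\mathcal L)\le(1+\delta^2)\mathcal L_1$ for all $\mathcal L$. Let $L,J,s$ be integers with $K/\Lambda\le L\le J\le2L$, $s\ge1$ and $(s+2)L\le K$. Then
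$$f(L)-f(J)\ge1-\frac LJ-\eta,\qquad\text{where }\ \eta=\frac{f(L)-1}{s}+\delta(M_U+3).$$

*Proof.* Let $\mathbf G=(G_1,\dots,G_j)$ be a tuple of disjoint $L$-sets. Call a finite random variable $U$, jointly distributed with $\mathbf A$, *admissible* for $\mathbf G$ if
$$I(U;\mathbf A\mid A_{G_i})\le\delta L\quad\text{for all }i\le j.$$
Let $\Gamma(\mathbf G)$ be the supremum of $I(U;\mathbf A)$ over admissible $U$. Let $\gamma_j$ be the average of $\Gamma(\mathbf G)/L$ over all tuples of length $j$.

By (9), the variable $Y$ belonging to the completion of $\mathbf G$ satisfies
$$I(Y;\mathbf A)\ge L,\qquad I(Y;\mathbf A\mid A_{G_i})\le\delta^2L\quad(i\le j).\tag{11}$$
So $Y$ is admissible and $\gamma_j\ge1$. Every admissible $U$ has $I(U;\mathbf A)\le H(A_{G_1})+\delta L$, so $\gamma_j\le f(L)+\delta$. Hence some $j\in[s]$ satisfies
$$\gamma_j-\gamma_{j+1}\le\frac{f(L)-1+\delta}{s}.\tag{12}$$

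Fix this $j$, a tuple $\mathbf G$ of length $j$, and its $Y$. Let $G$ be an $L$-set disjoint from all the $G_i$, and let $U$ be admissible for $(\mathbf G,G)$. Couple $U$ and $Y$ so that they are conditionally independent given $\mathbf A$. Then, for $i\le j$,
$$I(U,Y;\mathbf A\mid A_{G_i})\le I(U;\mathbf A\mid A_{G_i})+I(Y;\mathbf A\mid A_{G_i})\le(1+\delta)\delta L.$$
Replace $(U,Y)$ by an erasure symbol, independently, with probability $\delta/(1+\delta)$. This divides its conditional and unconditional information about $\mathbf A$ by $1+\delta$, and so makes it admissible for $\mathbf G$. Thus $I(U,Y;\mathbf A)\le(1+\delta)\Gamma(\mathbf G)$. It follows that
$$I(Y;\mathbf A\mid A_G)\le I(U;\mathbf A\mid A_G)+I(Y;\mathbf A\mid U)\le\delta L+(1+\delta)\Gamma(\mathbf G)-I(U;\mathbf A).$$
Let $I(U;\mathbf A)$ approach $\Gamma(\mathbf G,G)$, and average over $\mathbf G$ and $G$. Using (12) and $\gamma_j\le M_U+1$, we get
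$$\mathbb E\,I(Y;\mathbf A\mid A_G)\le L(\delta+\delta\gamma_j+\gamma_j-\gamma_{j+1})\le\eta L.\tag{13}$$

At least $2L$ users lie outside the sets $G_i$. Let $G'$ be a uniform $J$-subset of them. Since $Y$ is chosen from $\mathbf G$ alone, Han's inequality applies to these users and gives
$$\mathbb E\,H(A_{G'}\mid Y)/J\le\mathbb E\,H(A_G\mid Y)/L.$$
Moreover,
$$H(A_{G'}\mid Y)\ge H(A_{G'})-I(Y;\mathbf A),\qquad H(A_G\mid Y)=H(A_G)-I(Y;\mathbf A)+I(Y;\mathbf A\mid A_G).$$
After averaging over $\mathbf G$, the sets $G$ and $G'$ are uniform subsets of $[K]$. With $\bar I=\mathbb E\,I(Y;\mathbf A)$, (13) therefore gives
$$f(J)-\bar I/J\le f(L)-\bar I/L+\eta.$$
Since $\bar I\ge L$ by (11), the lemma follows. ∎

Now let $M_U$ be lossless. We may assume $\Lambda\ge16$, since otherwise $\ln\Lambda-3<1$. Put $p=\lfloor\sqrt\Lambda\rfloor$ and $L_i=\lfloor K/i^2\rfloor\ge K/\Lambda$ for $3\le i\le p$. Choose a sequence of schemes with $K\to\infty$ and $\delta\to0$ along which each $f(L_i)-1$ converges to some $z_i\in[0,M_U-1]$.

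For $4\le i\le p$ and large $K$, Lemma 4 applies with $L=L_i$, $J=L_{i-1}$ and $s=i^2-2$. In the limit it gives
$$z_i\ge\Big(1-\frac1{i^2-1}\Big)\Big(z_{i-1}+\frac{2i-1}{i^2}\Big).$$
We have $\prod_{l\ge i}\big(1-\frac1{l^2-1}\big)\ge1-\sum_{l\ge i}\frac1{l^2-1}\ge\frac{i-2}{i-1}$ and $\sum_{i\ge4}i^{-2}\le\frac27$. Unrolling the recursion from $z_3\ge0$ gives
$$z_p\ge\sum_{i=4}^p\frac{2i-1}{i^2}\cdot\frac{i-2}{i-1}\ge\sum_{i=4}^p\Big(\frac2i-\frac4{i^2}\Big)\ge2\ln\frac{p+1}4-\frac87.$$
As $(p+1)^2>\Lambda$, we conclude that $M_U\ge1+z_p>\ln\Lambda-\ln16-\frac17>\ln\Lambda-3$. ∎

### C. Proof of Theorem 5(b)

The first two steps adapt an argument of Fang, Liu and Kang [9] for dedicated caches of unit size.

Suppose the users of helper $\lambda$ do not all request the same file, and let $k\in\mathcal U_\lambda$. By Lemma 3 and $H(A_k)\le1$,
$$1=I(W_{d_k};A_k\mid X,Z_\lambda)\le1-H(A_k\mid X,Z_\lambda,W_{d_k}).$$
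So $A_k$ is a function of $(X,Z_\lambda,W_{d_k})$.

Next, place all users at one helper $\lambda$. Let user $k$ request $W_1$ and all others request $W_2$. The other keys are then functions of $(X,Z_\lambda,W_2)$, so
$$H(A_k\mid A_{[K]\setminus\{k\}})\ge H(A_k\mid X,Z_\lambda,W_2)\ge H(W_1\mid X,Z_\lambda,W_2)=1.$$
This holds for every $k$, and hence $H(\mathbf A)\ge K$.

Finally, let $V=(Z_1,\dots,Z_j,W_1,W_2)$, and let $G$ be any set of $jK/\Lambda$ users. Choose a uniform association that places $G$ at helpers $1,\dots,j$. Let all demands lie in $\{1,2\}$, with both values occurring at every helper. By the first step, $A_G$ is a function of $(X,V)$, so $R(\mathcal L)\ge H(A_G\mid V)$. Averaging over $G$ and applying Han's inequality gives
$$R(\mathcal L)\ge\frac j\Lambda H(\mathbf A\mid V)\ge\frac j\Lambda(K-jM-2).\qquad∎$$

## VIII. Conclusion

We studied secretive coded caching for shared caches when the keys precede the association. For separated schemes with $N\ge K$, unit keys give no coding gain, and the penalty for fixed $M_U$ is of order $1+\mu\Lambda^{1/\lfloor M_U\rfloor}$. With large helper caches and many users, keys of size $\ln\Lambda+O(1)$ are necessary and sufficient to remove the penalty. If helpers may store key-dependent data, unit keys suffice at the cost of caching them like files.

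The exact limiting penalty remains open in general when the maximizing $\Lambda^{1/r}$ in (4) is not an integer. We also did not optimize the subpacketization of the separated schemes. It would be useful to know whether Theorem 3 can be attained with small PDAs.
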